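# Dynamic Tolling in Arc-based Traffic Assignment: Worst-case Failure of Marginal Pricing and a Globally Convergent Local Toll

Claude

*Autonomous unpublished manuscript*

**Abstract.** In arc-based traffic assignment models, travelers revise their choices node by node. Adaptive marginal pricing is known to bring them near the social optimum when latencies are affine and downstream nodes adapt much faster than upstream ones. Simulations had suggested that this hierarchy of rates is unnecessary. We show that it cannot be dropped. For every $m\ge3$ we construct an acyclic network with affine latencies, and a logit parameter, for which travelers with equal and arbitrarily small rates oscillate forever from an open set of initial conditions. The tolls stay almost optimal, yet the time-averaged latency is almost $m$ times the optimum. In continuous time, an equally bad periodic orbit exists for every Lipschitz local toll rule with compact convex state space that charges little on nearly uncongestible arcs and keeps an arc's cost uniformly increasing in its current flow. We then design a local, nonnegative toll just outside this class. On every single-origin, single-destination network with smooth, convex, increasing latencies, it drives flows and tolls exactly to the perturbed social optimum from any initial traffic pattern. The node rates need only be bounded below, and sufficiently small if tolls lag the flows by one day.

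## I. INTRODUCTION

A congestion toll is useful only if the day-to-day adjustments of drivers lead to the flow that it is meant to induce. When drivers choose entire routes, this is well understood. Logit adjustment converges in congestion games [1], marginal cost pricing steers a wide class of adjustment processes to efficiency [2], and decentralized tolls that increase with flow have global stability guarantees [3].

*Arc-based* traffic assignment models (TAMs) instead let travelers choose one arc at a time [4], [5]. Chiu, Maheshwari, Su and Sastry introduced learning dynamics for these models [6]. In [7] they coupled those dynamics to a slowly updated marginal toll, first proposed for parallel links [8], and proved convergence to a neighborhood of the optimum for affine latencies. Their proof needs each node to adapt faster than its predecessors by the reciprocal of a lower bound on all arc flows, at unit demand [7, Lemma 5]. Rates must therefore grow geometrically along every route. Their simulations converge with equal rates. This leaves two questions. Does marginal pricing work without the hierarchy? If not, does any local toll?

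Related results do not answer them. The general adaptive incentive theory of [9] assumes that learning converges under each fixed toll, which is the property in doubt. Convergent node-based routing algorithms evaluate the *current* downstream routing [10] or reweight their steps to obtain descent [11]. Smoothed policy iteration for mean field games also evaluates the current policy [12]. The travelers of [6], [7] do neither: they respond to the *best* downstream cost-to-go. Worst-case latency is known to arise under multiplicative weights with large effective steps [13], [14], whereas the failure found here persists as the step size tends to zero.

We prove three results.

1. **Marginal pricing can be as bad as possible** (Theorem 1). We place an access network of negligible travel time in front of $m$ identical bridges. With equal rates, a suitable logit parameter and an open set of initial conditions, almost all traffic is on a single bridge at almost all times. This happens under the toll of [7], and even under the exact optimal toll.
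2. **A broad class of local tolls fails with it** (Theorem 2). In continuous time, every rule satisfying the regularity and responsiveness conditions of Definition 2 admits such a periodic orbit. This includes instantaneous marginal pricing.
3. **A toll that offsets the current latency succeeds** (Theorem 3). It is local and nonnegative, and it uses the same information as the toll of [7]. It converges exactly, for smooth convex latencies and with no hierarchy of rates.

The construction combines Bernstein's probabilistic approximation of functions with a polygonal best-response cycle of the kind found by Shapley [15], [16]. The new toll draws on the idea of substituting a charge for delay [17], on dual price updates [18], and on low-gain integral control [19].

Section II fixes the model. Section III presents the negative results and Section IV the new toll. Section V concludes. Complete proofs are in the Appendix.

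*Notation.* We write $|\cdot|$ for the Euclidean norm, $e_k$ for the unit vectors, $\mathbf 1$ for the all-ones vector, and $\Delta$ for the probability simplex in $\mathbb R^m$. The coordinatewise positive and negative parts of $x$ are $x^+,x^-\ge0$.

## II. SETUP

We use the model of [7]. One unit of traffic travels from $o$ to $d$ in a directed network with arc set $A_O$. Let $\mathbf R$ be the set of acyclic routes, and assume that every arc lies on one. Travelers move on the condensed DAG $G=(I,A)$. This is an acyclic graph whose arcs $a$ are copies of original arcs $[a]$, and whose $o$–$d$ paths correspond bijectively to $\mathbf R$. An acyclic network serves as its own condensed DAG. Arc $a$ runs from $i_a$ to $j_a$, and $A_i^+$ is the set of arcs leaving $i$.

**Assumption 1.** Each latency $s_a:[0,1]\to[0,\infty)$ is $C^2$ and convex, with $s_a'>0$ on $(0,1]$.

### A. Cost Model

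Fix $\beta>0$. Given arc costs $c\in\mathbb R^{A_O}$, the cost-to-go and the perturbed best response are

$$z_a(c)=c_{[a]}-\frac1\beta\ln\sum_{a'\in A_{j_a}^+}e^{-\beta z_{a'}(c)},\qquad \pi_a(c)=\frac{e^{-\beta z_a(c)}}{\sum_{a'\in A_{i_a}^+}e^{-\beta z_{a'}(c)}},$$

where the logarithm is omitted if $j_a=d$. Give a route $r$ of total cost $c(r)$ the weight $e^{-\beta c(r)}$. Unrolling the recursion shows that $\pi_a(c)$ is the weight of the routes through $a$ divided by the weight of the routes through $i_a$.

An arc selection $\xi=(\xi_i)_{i\ne d}$ gives a probability vector on each $A_i^+$. Let $\mathcal X$ be the set of arc selections, with norm $\|\xi\|=\max_i|\xi_i|$. The induced flow $w(\xi)\in[0,1]^{A_O}$ is polynomial in $\xi$. The logit loading is

$$L(c):=w(\pi(c))=-\nabla\Phi(c),\qquad \Phi(c):=\frac1\beta\ln\sum_{r\in\mathbf R}e^{-\beta c(r)}.$$

### B. Social Optimality

The total latency is $\mathcal T(w)=\sum_a w_as_a(w_a)$, and the marginal social cost is $\hat s_a(w)=s_a(w)+ws_a'(w)$. The *perturbed social optimum* $\bar w$ is the flow of the unique route distribution that minimizes $\mathcal T$ minus $1/\beta$ times its entropy. By the chain rule for entropy, this agrees with [7, Definition 2]. The first-order conditions give

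$$\bar w=L(\bar c),\qquad \bar c:=\hat s(\bar w).\tag{1}$$

The *optimal toll* is $\bar p=\bar c-s(\bar w)$.

### C. Learning and Marginal Pricing

On day $n$ the flow is $W[n]=w(\xi[n])$ and the toll is $P[n]$. Travelers update by

$$\xi_i[n+1]=\xi_i[n]+\alpha_i[n]\Big(\pi_i\big(s(W[n])+P[n]\big)-\xi_i[n]\Big).\tag{2}$$

In [7], the rate $\alpha_i[n]\in(0,1]$ is a random step of mean $\mu$ times a node constant $K_i$, and the toll follows

$$P_a[n+1]=P_a[n]+\gamma\big(W_a[n]\,s_a'(W_a[n])-P_a[n]\big).\tag{3}$$

For equal rates, the continuous-time form of (2) is

$$\dot\xi=\pi\big(s(w(\xi))+p\big)-\xi.\tag{4}$$

## III. MARGINAL PRICING: WORST-CASE FAILURE

### A. Non-convergence Results

**Definition 1 (Bridge Network).** An *$(m,s,\varepsilon)$-bridge network* is an acyclic network with exactly $m$ arcs into $d$, called *bridges*, each of latency $s$. The other arcs, called *access arcs*, have affine latencies with positive coefficients. Their latencies sum to at most $\varepsilon$ along every route, at every flow.

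In such a network every flow satisfies $s(1/m)\le\mathcal T\le s(1)+\varepsilon$.

**Theorem 1.** *Fix $m\ge3$, $\varepsilon>0$, and $s$ satisfying Assumption 1 with $s'(0)>0$. There exist an $(m,s,\varepsilon)$-bridge network, constants $\beta,\zeta_0>0$, and a nonempty open set of initial conditions $(\xi[0],P[0])$ with the following property. Suppose $0<\mu\le\zeta_0$, $0\le\gamma\le\mu$, and $|\alpha_i[n]-\mu|\le\zeta_0\mu$ for all $i,n$. Then every solution of (2)–(3) starting in that set satisfies*

$$\liminf_{n\to\infty}\frac1n\sum_{j<n}\mathcal T(W[j])\ge s(1)-\varepsilon,\qquad\text{whereas}\qquad \mathcal T(\bar w)\le s(1/m)+\varepsilon .$$

*If $s$ is affine, then also $|P_a[n]-\bar p_a|\le\varepsilon$ for all $a$ and $n$. The latency bound also holds, from the same $\xi[0]$, if the toll is held at $\bar p$ or at $0$.*

For affine $s$ with small intercept, the ratio of the two latencies approaches $m$. Theorem 3 of [7] is printed without a condition on the $K_i$, but its proof uses the hierarchy. Theorem 1 shows that its conclusion is false in general when $K_i\equiv1$.

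Changing the filter in (3) does not restore global convergence.

**Definition 2 (Local Toll Rule).** A *local toll rule with bound $B$* assigns to each latency $s$ a nonempty compact convex set $X_s$ in a Euclidean space, and Lipschitz maps $F_s,h_s$ on $X_s\times[0,1]$. An arc with latency $s$ and flow $w$ runs

$$\dot x=F_s(x,w),\qquad p=h_s(x,w).$$

We require that $X_s$ be forward invariant for every continuous input, and that $|h_s|\le Bs'$ whenever $s$ is affine. The rule is *$\sigma$-responsive at $s$* if $w\mapsto s(w)+h_s(x,w)$ has slope at least $\sigma$ for every $x$.

If $s'(0)>0$, then every rule whose toll is nondecreasing in the current flow is responsive, with $\sigma=s'(0)$. Examples are the continuous-time form of (3) and the instantaneous marginal toll $ws'(w)$.

**Theorem 2.** *Fix $m\ge3$, constants $\varepsilon,\sigma,B,M>0$, and $s$ satisfying Assumption 1. There exist an $(m,s,\varepsilon)$-bridge network and $\beta>0$, with $\mathcal T(\bar w)\le s(1/m)+\varepsilon$, such that the following holds. Take any local toll rule with bound $B$ that is $\sigma$-responsive at $s$ and satisfies $\sup|F_s|\le M$ and $\operatorname{Lip}(h_s)\le M$. Under this rule, (4) has a periodic solution whose average total latency is at least $s(1)-\varepsilon$.*

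In particular, one network defeats a rule together with all its slowed-down versions.

To prove these theorems, we first build an access network in which each node remembers how often each bridge has recently been cheapest (Lemma 1). We then show that the network can convert this memory into any prescribed bridge flows (Lemma 2). Finally, we prescribe flows that keep the memory rotating (Lemma 3).

### B. A Programmable Access Network

Fix a smooth map $U$ from $\mathbb R^m$ to the interior of $\Delta$, and an integer $N$. The access network is a tree rooted at $o$ whose terminal arcs lead to the $m$ bridge entrances. Each entrance has its bridge as its only outgoing arc. We describe the tree together with $m$ arc selections $\xi^1,\dots,\xi^m$.

1. *Sampling.* The first $N$ levels form a complete $m$-ary tree. Under $\xi^k$, each of these nodes chooses a child with law $\frac12e_k+\frac1{2m}\mathbf 1$. The node reached by the choices $l_1,\dots,l_N$ is labeled $\hat H=\frac2N\sum_je_{l_j}-\frac1m\mathbf 1$.
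2. *Assignment.* That node has $m$ children. Under every $\xi^k$ it chooses child $l$ with probability $U_l(\hat H)$.
3. *Delivery.* Child $l$ is the first of a chain of $N$ nodes. Each has a continuing arc and an exit to bridge $l$. Under $\xi^k$ the exit has probability $\frac12$ if $k=l$, and $0$ otherwise. The last continuing arc leads to a node with an arc to every bridge, where $\xi^k$ chooses bridge $k$.

Under $\xi^k$, every tree node is reached with positive probability, and the routes of positive probability are exactly those ending on bridge $k$. Let $q(r)$ be the probability of such a route $r$. Give every access arc the latency $\vartheta(1+w)$, and add $\beta^{-1}\ln(1/q(r))$ on the terminal arc of $r$.

For $u\in\Delta$ put $\Xi(u)=\sum_ku_k\xi^k$. Let $y(\xi)\in\Delta$ be the vector of bridge flows. Call a bridge *$\zeta$-cheapest* if its cost is within $\zeta$ of the smallest bridge cost.

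**Lemma 1.** *Given the tree and $B,\varepsilon,\zeta>0$, there are $\beta,\vartheta>0$ that make it an $(m,s,\varepsilon)$-bridge network with the following property. For all flows, all bridge costs, and all access tolls in $[-B\vartheta,B\vartheta]$, each node $i$ satisfies $|\pi_i-\Xi_i(u_i)|\le\zeta/2$ for some $u_i\in\Delta$ supported on the $\zeta$-cheapest bridges.*

*Proof sketch.* The logit rule computes a Bayesian posterior on the final bridge, and this posterior concentrates as $\beta\to\infty$. See Appendix A.1.

**Lemma 2.** *Given $U$, a compact subset $\Delta_0$ of the interior of $\Delta$, and $\rho>0$, there are $N$ and $\delta>0$ with the following property. Suppose $H\in\Delta_0$, $\|\xi-\Xi(H)\|\le2\delta$, and $|\dot\xi_i-\Xi_i(u_i)+\xi_i|\le\delta$ at each node, where $u_i\in\Delta$. Then, for some $\bar u$ in the convex hull of the $u_i$,*

$$|y-U(H)|\le\rho,\qquad|\dot y-DU(H)(\bar u-H)|\le\rho .$$

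*Proof sketch.* The label $\hat H$ estimates $H$, and delivery succeeds with probability close to one. See Appendix A.2.

### C. A Rotating Jam

Bridge indices are taken modulo $m$. Fix $0<\eta\le1/(3m)$ and define $f^k\in\Delta$ by

$$f^k_k=\eta,\qquad f^k_{k-1}=2\eta,\qquad f^k_{k+1}=1-3(m-2)\eta,\qquad f^k_l=3\eta\ \text{ otherwise}.$$

Under $f^k$, bridge $k$ is the emptiest and bridge $k+1$ is jammed.

Fix $T\in(0,1]$, and let $v_k\in\Delta$ be proportional to $\sum_{j=0}^{m-1}e^{-jT}e_{k-1-j}$. Then $\dot H=e_k-H$ carries $v_k$ to $v_{k+1}$ in time $T$. Let $\bar v_k$ be the point reached at time $T/2$, let $\nu_k$ be the unit direction of this motion, and let $\Lambda_k$ be its line.

The linear map $H\mapsto(H_{l-1}-e^{-T}H_l)_l$ sends $v_k$ to $(1-e^{-T})e_k$. Hence the $v_k$ are linearly independent, and they form a simple closed polygon. We cut it into the corners $\mathcal C_k=[\bar v_k,v_{k+1}]\cup[v_{k+1},\bar v_{k+1}]$ and set

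$$\ell_k(H)=\langle\nu_k+\nu_{k+1},\,H-v_{k+1}\rangle .$$

Since $1+\langle\nu_k,\nu_{k+1}\rangle>0$, the function $\ell_k$ is negative at $\bar v_k$ and positive at $\bar v_{k+1}$, $e_k$ and $e_{k+1}$.

Choose $r_0\in(0,T]$ so small that the closed $2r_0$-neighborhoods of the corners have three properties:

- They lie in the open positive orthant.
- Those of nonconsecutive corners are disjoint.
- Where those of $\mathcal C_k$ and $\mathcal C_{k+1}$ meet, $\ell_k\ge r_0$ and $\ell_{k+1}\le-r_0$.

Let $\chi$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$, with $\chi'>0$ in between. For $0<\omega\le r_0$, define on the neighborhood of $\mathcal C_k$

$$U(H)=f^k+\chi\big(\ell_k(H)/\omega\big)\,(f^{k+1}-f^k).\tag{5}$$

These definitions agree on overlaps. Extend $U$ to $\mathbb R^m$ by blending it with $\mathbf 1/m$, using a cyclically symmetric smooth cutoff that preserves (5) within distance $3r_0/2$ of the polygon.

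The resulting network is symmetric under the cyclic shift $S$ of all bridge and child indices. By uniqueness, $\bar w$ puts flow $1/m$ on each bridge. Therefore $\mathcal T(\bar w)\le s(1/m)+\varepsilon$.

We read the memory from the root, as $H(\xi)=2\xi_o-\mathbf 1/m$. Then $H(\Xi(u))=u$. Define

$$\Sigma_k=\big\{\xi\in\mathcal X:\ |H(\xi)-\bar v_k|\le\rho,\ \ \|\xi-\Xi(H(\xi))\|\le\delta\big\}.$$

This set is compact and convex, and $\Xi(\bar v_k)$ lies in its interior.

**Definition 3 ($\zeta$-path).** Fix $\sigma,\Gamma>0$. A *$\zeta$-path* is a Lipschitz curve $\xi:[0,\infty)\to\mathcal X$, with bridge costs $c_k(t)=\psi_k(t,y_k(t))$, such that:

- **(P1)** Each $\psi_k(t,w)$ is Lipschitz, is $\Gamma$-Lipschitz in $t$, and has slope at least $\sigma$ in $w$. Moreover, $|\psi_k-\psi_l|\le\sigma\eta/8$.
- **(P2)** For almost every $t$ and every node $i$, we have $|\dot\xi_i-\Xi_i(u_i)+\xi_i|\le\zeta$ for some $u_i\in\Delta$ supported on the $\zeta$-cheapest bridges.

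**Lemma 3.** *Fix $m,\eta,T,\sigma,\Gamma$. The constant $C$ and the constants in $O(\cdot)$ below depend only on these. For every sufficiently small $\rho$ there are $\omega,N,\delta,\zeta$ such that every $\zeta$-path starting in $\Sigma_k$ satisfies the following.*

1. *There is a unique $\theta\in[T-r_0/4,\,T+r_0/4]$ with $\langle\nu_{k+1},H(\xi(\theta))-\bar v_{k+1}\rangle=0$. It satisfies $\theta=T+O(\rho)$ and $\xi(\theta)\in\Sigma_{k+1}$.*
2. *Let $\phi:[0,1]\to\mathbb R$ be Lipschitz, and put $\bar\phi=\frac1m\sum_j\phi(f^1_j)$. For every bridge $l$ and all $0\le t'\le t$,*

$$\Big|\int_{t'}^t\big(\phi(y_l)-\bar\phi\big)\Big|\le\operatorname{Lip}(\phi)\big(C\rho\,(t-t')+4mT\big).\tag{6}$$

*Proof sketch.* The costs of bridges $k$ and $k+1$ cross quickly, so all nodes switch almost simultaneously. The switch occurs near the bisector of the corner, so the distance to the polygon keeps contracting. See Appendix A.3.

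Appendices A.4 and A.5 deduce Theorems 1 and 2 from these lemmas.

## IV. OFFSET TOLL: DYNAMICS AND CONVERGENCE

### A. Discrete-time Dynamics

The rotating jam is sustained by fluctuations in cost, so we let the toll absorb them. Each arc keeps a target cost $x_a$, initialized anywhere in $[s_a(0),\hat s_a(1)]$. It compares the target with the current marginal social cost and updates

$$R_a[n]=\hat s_a(W_a[n])-x_a[n],\qquad x_a[n+1]=x_a[n]+\gamma_nR_a[n]^+-\gamma_n^2R_a[n]^-.\tag{7}$$

The toll fills the gap between the latency and the target:

$$P_a[n+1]=\big(x_a[n+1]-s_a(W_a[n])\big)^+.\tag{8}$$

Like (3), this rule uses only the arc's own latency function and past flows. If tolls may depend on the same day's flow, one can use instead

$$P_a[n]=\big(x_a[n]-s_a(W_a[n])\big)^+.\tag{8'}$$

Targets rise faster than they fall. This makes them eventually exceed the latencies, so that the offset needs no subsidies.

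For constant $\gamma_n$, (7) and (8′) discretize a local toll rule with bound $B=2$. The resulting cost $\max\{x,s(w)\}$ is nondecreasing in $w$ but has a flat part. The rule thus lies on the boundary $\sigma=0$ of the class in Theorem 2.

### B. Convergence Results

**Theorem 3.** *Fix any network satisfying Assumption 1, and any $\beta>0$. There is $\overline\alpha\in(0,1]$ such that, for each $\underline\alpha\in(0,\overline\alpha]$, there are $\gamma^*,\kappa>0$ with the following property. Let the rates $\alpha_i[n]\in[\underline\alpha,\overline\alpha]$ be arbitrary. Let $\gamma_n\in(0,1]$ be nonincreasing, with $\lim\gamma_n<\gamma^*$ and $\sum\gamma_n^2=\infty$. Then every solution of (2), (7), (8) satisfies*

$$|W[n]-\bar w|+|P[n]-\bar p|=O\Big(\exp\Big(-\kappa\sum_{j<n}\gamma_j^2\Big)\Big).$$

*With (8′) in place of (8), one may take $\overline\alpha=1$.*

A small constant gain gives geometric convergence. The schedule $\gamma_n=(n+1)^{-1/4}$ needs no tuning and gives error $O(e^{-\kappa\sqrt n})$. In both cases $\sum_n|\mathcal T(W[n])-\mathcal T(\bar w)|$ is finite. The bound holds for every realization of the rates, even if an adversary chooses them.

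To prove Theorem 3, we first show that travelers track the targets (Lemma 4). We then show that the targets descend a convex potential whenever they cover the latencies (Lemma 5), and that they eventually always do (Lemma 6).

Below, $C$ and $\kappa$ denote positive constants that depend only on the network, $\beta$ and $\underline\alpha$, and may change from line to line. Write

$$u[n]=x[n+1]-x[n],\qquad b[n]=\big(s(W[n])-x[n]\big)^+ .$$

**Lemma 4.** *For a suitable $\overline\alpha$, there are numbers $0\le E_n\le C$, $n\ge1$, such that*

$$|W[n]-L(x[n])|+\big|s(W[n])+P[n]-x[n]-b[n]\big|\le CE_n,$$

$$E_{n+1}\le(1-\underline\alpha/2)E_n+C\big(|b[n]|+|u[n]|\big).$$

*Proof.* See Appendix B.1.

The targets stay in the box $\mathcal B=\prod_a[s_a(0),\hat s_a(1)]$. On $\mathcal B$, every $L_a$ is at least some $w_0\in(0,1)$. Let $\tilde s_a$ agree with $\hat s_a$ on $[w_0,1]$ and continue along its tangents outside that interval. Its slopes lie between two positive constants. Define

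$$\Psi(x)=\Phi(x)+\sum_a\int_0^{x_a}\tilde s_a^{-1},\qquad D(x)=-\nabla\Psi(x)=L(x)-\tilde s^{-1}(x).$$

The function $\Psi$ is strongly convex with Lipschitz gradient. By (1), its minimizer is $\bar c$. Put $V_n=\Psi(x[n])-\Psi(\bar c)+E_n^2$.

**Lemma 5.** *For sufficiently small $\gamma^*$, if $\gamma_n\le\gamma^*$ and $b[n]=0$, then*

$$V_{n+1}\le V_n-\kappa\big(\gamma_n|D(x[n])^+|^2+\gamma_n^2|D(x[n])^-|^2+E_n^2\big).$$

*Proof.* See Appendix B.2.

**Lemma 6.** *For sufficiently small $\gamma^*$, we have $b[n]=0$ for all large $n$.*

*Proof sketch.* We measure how far $\Psi$ could be lowered by raising targets only. The asymmetry in (7) makes this quantity small and keeps it small. See Appendix B.3.

*Proof of Theorem 3.* Strong convexity gives $\Psi(x)-\Psi(\bar c)\le C|D(x)|^2$. By Lemmas 5 and 6, $V_{n+1}\le(1-\kappa\gamma_n^2)V_n$ for all large $n$. Strong convexity also gives $|x[n]-\bar c|+E_n\le C\sqrt{V_n}$. The claim now follows from (1) and the first inequality of Lemma 4. ∎

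## V. CONCLUSION AND FUTURE WORK

Route-based and arc-based logit travelers share the same equilibria and the same optimal toll, but they can behave very differently under it. When nodes adapt at equal rates, marginal pricing has no constant-factor latency guarantee, and no responsive local rule in the sense of Definition 2 converges globally on all networks. Offsetting the current latency restores exact global convergence.

The negative results are worst-case statements. Their networks and logit parameters are large, the open set in Theorem 1 may be small, and the orbits of Theorem 2 are not claimed to be stable. We report no simulations. Three questions remain: (1) Which topologies exclude oscillation? (2) How steep must a hierarchy of rates be to rescue marginal pricing? (3) Can the offset toll tolerate noisy flow measurements and unknown latency functions?

## APPENDIX

### A. Proofs for Section III

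#### 1) Proof of Lemma 1

First take $\vartheta=0$, so that there are no access tolls. A route $r$ ending on bridge $k$ has weight $q(r)e^{-\beta c_k}$. Let $q_k(i)>0$ be the probability of reaching the tree node $i$ under $\xi^k$. The routes through $i$ have total weight $\sum_kq_k(i)e^{-\beta c_k}$. Those through $a\in A_i^+$ have total weight $\sum_kq_k(i)\xi^k_ae^{-\beta c_k}$. Hence

$$\pi_i=\Xi_i(u),\qquad u_k\propto q_k(i)e^{-\beta c_k}.$$

The mass of $u$ outside the $\zeta$-cheapest bridges is at most $me^{-\beta\zeta}/\min_{k,i}q_k(i)$. Choose $\beta$ so large that conditioning $u$ on those bridges changes $\Xi_i(u)$ by at most $\zeta/4$, and that $\beta^{-1}\ln(1/q(r))\le\varepsilon/2$ for all $r$.

Restoring $\vartheta$ and the access tolls multiplies each route weight by a factor that tends to $1$ as $\vartheta\to0$, uniformly in the flows, tolls and bridge costs. For small $\vartheta$ this changes each $\pi_i$ by at most $\zeta/4$, and adds at most $\varepsilon/2$ to the latency of any route. At bridge entrances there is no choice, so the claim is trivial there. ∎

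#### 2) Proof of Lemma 2

It suffices to prove both bounds with $O(N^{-1/2})$ in place of $\rho$, uniformly in $H$ and the $u_i$, in the exact case

$$\xi=\Xi(H),\qquad\dot\xi_i=\Xi_i(u_i)-\Xi_i(H).$$

We then fix a large $N$, and obtain $\delta$ from the uniform continuity of the polynomial $y$ and its derivative.

Each route meets at most one tree node of each depth. So route probabilities are affine in the selections at any one depth. Consequently, the derivative of any expectation in the direction $\dot\xi$ is a sum over the $2N+2$ depths. Each term is the change caused by replacing $\Xi_i(H)$ with $\Xi_i(u_i)$ at that depth only.

Let $\tilde y$ be the law of the child chosen at the assignment stage. A traveler assigned to $l$ uses bridge $l$ unless she passes all $N$ exits. This has probability at most $(1-H_l/2)^{N-1}$, even after one depth is replaced. So $y-\tilde y$ and its derivative are exponentially small in $N$, uniformly on $\Delta_0$.

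Under $\Xi(H)$, the choices $l_1,\dots,l_N$ are independent with law $\frac12H+\frac1{2m}\mathbf 1$. Thus $\mathbb E\hat H=H$ and $\mathbb E|\hat H-H|\le2N^{-1/2}$. It follows that

$$\tilde y=\mathbb E\,U(\hat H)=U(H)+O(N^{-1/2}).$$

Only the sampling depths contribute to the derivative of $\tilde y$. Let $i_j$ be the node at which $l_j$ is chosen. Replacing that depth changes the conditional law of $l_j$ by $\frac12(u_{i_j}-H)$, a vector with sum zero. The later choices remain independent, with the same law. By Taylor's formula, the resulting change in $\tilde y$ is

$$\frac12\,\mathbb E\sum_l(u_{i_j}-H)_l\;U\Big(\hat H+\tfrac2N(e_l-e_{l_j})\Big)=\frac1N\,\mathbb E\big[DU(\hat H)(u_{i_j}-H)\big]+O(N^{-2}).$$

Sum over $j$, and replace $DU(\hat H)$ by $DU(H)$ at a cost of $O(N^{-1/2})$. This gives the second bound, with $\bar u=\frac1N\sum_j\mathbb Eu_{i_j}$. ∎

#### 3) Proof of Lemma 3

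We choose constants in the following order. First take $\rho\le\eta/8$ small, and then $\omega$ small relative to $\rho$. Next take $N,\delta$ from Lemma 2, where $\Delta_0$ is the part of $\Delta$ within $r_0$ of the polygon. Finally take $\zeta$ small relative to $\omega$ and $\delta$, with $2\zeta<\sigma\eta/8$. The linear maps $\Xi_i$ have norm at most $\sqrt m$, so no constant in $O(\cdot)$ below depends on $N$.

Write $H(t)=H(\xi(t))$. Let $J$ be the largest initial subinterval of $[0,T+r_0/4]$ on which

$$\operatorname{dist}(H,\mathcal C_k)\le r_0,\qquad\|\xi-\Xi(H)\|\le2\delta.\tag{9}$$

On $J$, both (5) and Lemma 2 apply.

*Step 1: Only two bridges compete.* If $U_l(H)-U_j(H)\ge\eta/2$, then $y_l-y_j\ge\eta/4$, and (P1) gives $c_l-c_j\ge\sigma\eta/8>2\zeta$. For $l\notin\{k,k+1\}$, coordinate $l$ exceeds coordinate $k$ by at least $\eta$ in both $f^k$ and $f^{k+1}$. Hence every $u_i$ lies in the segment $[e_k,e_{k+1}]$.

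Put $g=c_{k+1}-c_k$. The difference $U_{k+1}-U_k$ is at least $\eta$ where $\chi=0$, and equals $-\eta$ where $\chi=1$. Therefore

$$\ell_k(H)\le-\omega\ \Rightarrow\ g>2\zeta,\qquad\ell_k(H)\ge\omega\ \Rightarrow\ g<-2\zeta.\tag{10}$$

*Step 2: The tie is brief.* Suppose $|g|\le2\zeta$. Then $|U_{k+1}-U_k|<\eta/2$. This confines $\ell_k(H)/\omega$ to a compact subinterval of $(-1,1)$ that does not depend on $\omega$, and there $\chi'$ is bounded below by a positive constant. We have

$$DU(H)(\bar u-H)=\frac{\chi'(\ell_k(H)/\omega)}{\omega}\,\big(\ell_k(\bar u)-\ell_k(H)\big)\,(f^{k+1}-f^k).$$

Here $\ell_k(\bar u)\ge\min\{\ell_k(e_k),\ell_k(e_{k+1})\}>0$ and $\ell_k(H)\le\omega$. So the scalar factor tends to infinity, uniformly, as $\omega\to0$.

Coordinate $k$ of $f^{k+1}-f^k$ equals $\eta$, and coordinate $k+1$ is at most $-\eta$. For small $\omega$, Lemma 2 therefore gives $\dot y_k\ge(\Gamma+1)/\sigma$ and $\dot y_{k+1}\le-(\Gamma+1)/\sigma$. By (P1), $\dot g\le-2$ almost everywhere on $\{t\in J:|g|\le2\zeta\}$.

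For small $\rho$, (10) gives $g(0)>2\zeta$. Let $t^*$ be the first time in $J$ with $g=\zeta$, or the end of $J$ if there is none. After $t^*$, the gap falls at rate at least $2$ until it reaches $-2\zeta$, and it cannot then rise above $-2\zeta$. So on $J$, all $u_i$ equal $e_k$ before $t^*$, and all equal $e_{k+1}$ after $t^*+\zeta$.

*Step 3: The nodes stay synchronized.* Let $\tilde H(0)=H(0)$, with $\dot{\tilde H}=e_k-\tilde H$ before $t^*$ and $\dot{\tilde H}=e_{k+1}-\tilde H$ afterwards. Apply variation of constants to $\xi-\Xi(\tilde H)$. This difference initially has norm at most $\delta$ and vanishes at the root. On $J$ we obtain

$$|H-\tilde H|=O(\zeta),\qquad\|\xi-\Xi(H)\|\le e^{-t}\delta+O(\zeta).\tag{11}$$

For $t\le t^*$, it follows that $\ell_k(H(t))=\ell_k(e_k)(1-e^{T/2-t})+O(\rho)$. By (10), $t^*\le T/2+O(\rho)$. If $t^*$ is not the end of $J$, then (10) also gives $|\ell_k(H(t^*))|<\omega$, and so $t^*=T/2+O(\rho)$.

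Let $H^*$ be the reference motion that starts at $\bar v_k$, heads for $e_k$ until time $T/2$, and then heads for $e_{k+1}$. In either case above, $|H-H^*|=O(\rho)$ on $J$. The speed of $H^*$ is at most $\sqrt2$, so it stays within $r_0/2$ of $\mathcal C_k$ until time $T+r_0/4$. Hence both inequalities in (9) are strict on $J$, and $J=[0,T+r_0/4]$.

*Step 4: The path returns.* On $[T-r_0/4,T+r_0/4]$, the function $\langle\nu_{k+1},H-\bar v_{k+1}\rangle$ has derivative $|e_{k+1}-H^*|+O(\rho)$, which is bounded below by a positive constant. Its value at $T$ is $O(\rho)$. So it has a unique zero $\theta=T+O(\rho)$.

Since $e_k\in\Lambda_k$, we have $\operatorname{dist}(\tilde H(t^*),\Lambda_k)\le e^{-t^*}\rho$. Reflection in the hyperplane $\{\ell_k=0\}$ fixes $v_{k+1}$ and sends $\nu_k$ to $-\nu_{k+1}$, so it exchanges $\Lambda_k$ and $\Lambda_{k+1}$. It moves $\tilde H(t^*)$ by $O(\omega)$. After $t^*$, the distance from $\tilde H$ to $\Lambda_{k+1}$ decays at unit rate. Therefore

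$$|H(\theta)-\bar v_{k+1}|=\operatorname{dist}(H(\theta),\Lambda_{k+1})\le e^{-\theta}\rho+O(\omega)\le\rho .$$

Together with (11), this gives $\xi(\theta)\in\Sigma_{k+1}$, which proves part 1.

*Step 5: Averages.* We have $|H-H^*|=O(\rho)$, and $\ell_k(H^*)$ increases through zero at time $T/2$ at a rate bounded below. By (5) and Lemma 2, $|y-f^k|\le\rho$ up to time $T/2-O(\rho)$, and $|y-f^{k+1}|\le\rho$ from time $T/2+O(\rho)$ until $\theta$.

Part 1 can be iterated. A round of $m$ consecutive passes lasts $mT+O(\rho)\le2mT$, and spends time $T+O(\rho)$ within $\rho$ of each $f^j$. It therefore contributes $O(\rho)\operatorname{Lip}(\phi)$ to the integral in (6). Any interval consists of complete rounds and at most two partial rounds, and the integrand is at most $\operatorname{Lip}(\phi)$ in absolute value. This proves (6). ∎

Applying (6) to $\phi(w)=ws(w)$ and summing over the bridges shows that the long-run average total latency is at least $\sum_jf^1_js(f^1_j)-O(\rho)$. In the next two proofs, we first fix $\eta$ so that this sum is at least $s(1)-\varepsilon/4$, and later take $\rho$ small. Every $\zeta$-path from $\Sigma_1$ then satisfies

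$$\liminf_{t\to\infty}\frac1t\int_0^t\mathcal T\ \ge\ s(1)-\varepsilon/2.\tag{12}$$

#### 4) Proof of Theorem 1

Let $\phi(w)=ws'(w)$, and set

$$\sigma=s'(0),\qquad\Gamma=s'(1),\qquad\tau=\min\{\varepsilon,\sigma\eta/16\}.$$

Choose $T$ with $4mT\operatorname{Lip}(\phi)\le\tau/4$. Then choose $\rho$ small enough for Lemma 3 and (12), with $C\rho\operatorname{Lip}(\phi)\le\tau/4$. Take the tree and $\zeta$ from Lemma 3, and take $\beta,\vartheta$ from Lemma 1 with $B=1$.

The open set of initial conditions is defined by three requirements:

- $\xi[0]$ lies in the interior of $\Sigma_1$.
- The access tolls lie in $(0,\vartheta)$.
- The bridge tolls lie in $(0,\Gamma)$ and satisfy $|P_k[0]-\bar\phi|<\tau/4$.

It is nonempty because $0<\bar\phi<\Gamma$. Under (3), the access tolls remain in $[0,\vartheta]$ and the bridge tolls remain in $[0,\Gamma]$.

Interpolate the iterates linearly, placing day $n$ at time $t=\mu n$, and put $\hat\gamma=\gamma/\mu\le1$. The interpolated bridge tolls $p_k$ are $\Gamma$-Lipschitz. With constants that may now depend on the network and $\beta$,

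$$\dot\xi=\pi\big(s(w(\xi))+p\big)-\xi+O(\zeta_0),\qquad\dot p_k=\hat\gamma\big(\phi(y_k)-p_k+O(\zeta_0)\big).\tag{13}$$

Choose $\zeta_0$ so that these two errors are at most $\zeta/2$ and $\tau/8$ respectively. By Lemma 1, (P2) holds. Property (P1) holds for $\psi_k(t,w)=s(w)+p_k(t)$ as long as $\max_k|p_k-\bar\phi|\le\tau$.

Suppose this maximum first reaches $\tau$ at time $t$. Freezing the tolls at that time and continuing by (4) produces a $\zeta$-path, so (6) holds on $[0,t]$. Put $\Theta(t')=\int_{t'}^t(\phi(y_k)-\bar\phi)$. Integration by parts gives

$$\int_0^t\hat\gamma e^{-\hat\gamma(t-t')}\big(\phi(y_k)-\bar\phi\big)\,dt'=\hat\gamma e^{-\hat\gamma t}\Theta(0)+\int_0^t\hat\gamma^2e^{-\hat\gamma(t-t')}\Theta(t')\,dt'.$$

By (6), this is at most $\operatorname{Lip}(\phi)(C\rho+4mT\hat\gamma)\le\tau/2$ in absolute value. Variation of constants in (13) now yields, for every $k$,

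$$|p_k(t)-\bar\phi|\le\tau/4+\tau/2+\tau/8<\tau,$$

a contradiction. So the interpolation is a $\zeta$-path for all time, and (12) applies. Discrete and continuous time averages differ by $O(\zeta_0)$, which we make smaller than $\varepsilon/2$. This proves the latency bound.

If $s$ is affine, then $\bar\phi=s'/m=\bar p_k$, so $|P_k[n]-\bar p_k|\le\varepsilon$ on the bridges. On access arcs, both $P_a[n]$ and $\bar p_a$ lie in $[0,\vartheta]$, and $\vartheta\le\varepsilon$.

Finally, the constant tolls $\bar p$ and $0$ are equal across the bridges and lie in $[0,\vartheta]$ on access arcs. For them, (P1) and (P2) hold directly. ∎

#### 5) Proof of Theorem 2

Put $\tau=\sigma\eta/(16M)$ and $\Gamma=3M^2$, and choose $T$ with $2mTM\le\tau$. Take the network from Lemmas 3 and 1, with $\rho$ small enough for (12). These choices depend only on $m,s,\varepsilon,\sigma,B,M$.

We first modify the bridge tolls. Let $\bar x$ be the mean of the bridge states $x_1,\dots,x_m$. Let $\hat x_k-\bar x$ be the projection of $x_k-\bar x$ onto the ball of radius $\tau$ about $0$. By convexity, $\hat x_k\in X_s$. In the modified system, bridge $k$ charges $h_s(\hat x_k,y_k)$, and everything else is unchanged.

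We have $|\hat x_k-\hat x_l|\le2\tau$, and $\hat x_k$ moves at speed at most $3M$. Hence $\psi_k(t,w)=s(w)+h_s(\hat x_k(t),w)$ satisfies (P1). The access tolls lie in $[-B\vartheta,B\vartheta]$, so Lemma 1 gives (P2). Every solution of the modified system is thus a $\zeta$-path.

The modified system is Lipschitz and commutes with the shift $S$. By Lemma 3, the map

$$(\xi(0),x(0))\ \mapsto\ S^{-1}(\xi(\theta),x(\theta))$$

sends the compact convex set $\Sigma_1\times\prod_aX_{s_a}$ into itself. It is continuous, because $\theta$ is the unique zero in a compact interval of a function that is jointly continuous in time and initial state.

Brouwer's theorem gives a fixed point. Its solution satisfies $(\xi,x)(t+\theta)=S(\xi,x)(t)$, so it has period $m\theta$. In particular, the bridge states are time shifts of one another by less than $m\theta$. Therefore

$$|x_k(t)-x_l(t)|\le m\theta M\le2mTM\le\tau .$$

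It follows that $\hat x_k=x_k$ at all times, so this periodic orbit solves the unmodified system. Its average latency obeys (12). ∎

### B. Proofs for Section IV

#### 1) Proof of Lemma 4

Let $c[n]=s(W[n])+P[n]$. Under (8′), $c[n]=x[n]+b[n]$. Under (8), $c[n]$ differs from this by at most $|s(W[n])-s(W[n-1])|$. All costs lie in a fixed bounded set for $n\ge1$. So there is $M_0\ge1$, depending only on the network and $\beta$, with

$$\|\pi(c[n])-\pi(x[n])\|\le M_0\big(|b[n]|+\|\xi[n]-\xi[n-1]\|\big).$$

The last term is absent under (8′). Under (8), take $\overline\alpha=1/(6M_0)$ and

$$E_n=\max\big\{\|\xi[n]-\pi(x[n])\|,\ 2M_0\|\xi[n]-\xi[n-1]\|\big\}.$$

Under (8′), take $\overline\alpha=1$ and keep only the first entry of the maximum. The first inequality of the lemma follows because $w(\cdot)$ and $s$ are Lipschitz.

In both cases, $\|\pi(c[n])-\pi(x[n])\|\le E_n/2+M_0|b[n]|$. By (2), at every node,

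$$|\xi_i[n+1]-\pi_i(x[n])|\le(1-\alpha_i[n]/2)E_n+M_0|b[n]|.$$

Replacing $x[n]$ by $x[n+1]$ costs at most $C|u[n]|$. Under (8) we also have

$$2M_0\|\xi[n+1]-\xi[n]\|\le2M_0\overline\alpha\big(\tfrac32E_n+M_0|b[n]|\big)\le\tfrac12E_n+M_0|b[n]|.$$

These bounds give the recursion for $E_n$. ∎

#### 2) Proof of Lemma 5

We suppress the index $n$. Since $L_a(x)\in[w_0,1]$, Lemma 4 and the mean value theorem give

$$R_a=\tilde s_a(L_a(x))-x_a+O(E)=\lambda_aD_a(x)+O(E),\tag{14}$$

where $\lambda_a$ lies between two positive constants. Put

$$Q=\langle R,u\rangle=\gamma|R^+|^2+\gamma^2|R^-|^2.$$

Each product $R_au_a$ is nonnegative, so (14) yields $\langle D,u\rangle\ge\kappa Q-CE|u|$. Also $|u|^2\le\gamma Q$.

Since $b=0$, Lemma 4 and the convexity of the square give $E_{n+1}^2\le(1-\underline\alpha/2)E^2+C|u|^2$. Using the Lipschitz continuity of $\nabla\Psi$, and then Young's inequality, we obtain

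$$V_{n+1}-V_n\le-\kappa Q+CE|u|+C|u|^2-\tfrac{\underline\alpha}2E^2\le-(\kappa-C\gamma)Q-\tfrac{\underline\alpha}4E^2 .$$

Take $\gamma^*\le\kappa/(2C)$. By (14), $\gamma|D^+|^2+\gamma^2|D^-|^2\le C(Q+E^2)$, and the claim follows. ∎

#### 3) Proof of Lemma 6

Define $\Psi_\uparrow(x)=\min_{x'\ge x}\Psi(x')$. This function is finite, convex and coordinatewise nondecreasing. In particular, it is Lipschitz on bounded sets.

For $v\ge0$, the decrease $\Psi(x)-\Psi(x+v)$ lies between $\langle D,v\rangle-C|v|^2$ and $\langle D,v\rangle-\kappa|v|^2$. Maximizing over $v\ge0$ shows that $\Psi-\Psi_\uparrow$ is within constant factors of $|D^+|^2$. By (14), the quantity

$$Y_n=\Psi(x[n])-\Psi_\uparrow(x[n])+E_n^2$$

is therefore within constant factors of $|R[n]^+|^2+E_n^2$.

*Small $Y_n$ forces $b[n]=0$.* We have

$$b_a[n]=\big(R_a[n]-W_a[n]\,s_a'(W_a[n])\big)^+\le R_a[n]^+.\tag{15}$$

If $E_n$ is small, then $W_a[n]\ge w_0/2$, so the subtracted term is at least a positive constant. Hence there is $Y^*>0$, independent of the gains, such that $Y_n\le Y^*$ implies $b[n]=0$.

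*Small $Y_n$ persists.* Suppose $Y_n\le Y^*$ and $\gamma_n\le\gamma^*$. No target falls by more than $C\gamma_n^2$, so $\Psi_\uparrow(x[n+1])\ge\Psi_\uparrow(x[n])-C\gamma_n^2$. Lemma 5 then gives

$$Y_{n+1}\le(1-\kappa\gamma_n)Y_n+C\gamma_n^2 .$$

We may assume $\kappa\le1$. The right side is at most $Y^*$ if $\gamma^*\le\kappa Y^*/C$.

*Small $Y_n$ occurs.* All sums below run over $1\le j\le n$. The targets and the $R[j]$ are bounded, so summing (7) gives

$$\sum\gamma_j|R[j]^+|\le C+C\sum\gamma_j^2 .$$

By (15) and Lemma 4,

$$E_{j+1}\le(1-\underline\alpha/2)E_j+C|R[j]^+|+C\gamma_j^2 .$$

Multiply by $\gamma_j$, use $\gamma_{j+1}\le\gamma_j$, and sum. This gives $\sum\gamma_jE_j\le C+C\sum\gamma_j^2$, and therefore

$$\sum\gamma_j\sqrt{Y_j}\le C+C\sum\gamma_j^2 .$$

Shrink $\gamma^*$ so that $C\gamma^*\le\sqrt{Y^*}/2$. We have $\gamma_j\le\gamma^*$ for all large $j$, and $\sum_j\gamma_j=\infty$. So the last inequality forces $Y_j\le Y^*$ for infinitely many $j$. By persistence, $Y_n\le Y^*$ for all large $n$, and hence $b[n]=0$ for all large $n$. ∎
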